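# Dual-based methods for infinite network flow problems with supplies, demands and capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a dual-ascent method for minimum-cost flow problems on countably infinite, locally finite networks with integer supplies, demands and capacities, nonnegative costs, and a feasible flow of finite cost. Each iteration is a finite computation. The iterates converge uniformly to an optimal dual solution, with error at most the current gap in value. Ryan and Smith proved pointwise convergence for discounted, acyclic, uncapacitated networks without demand nodes, and left the mixed case open. With demands, the series in the dual objective can diverge, so we evaluate it by a limit that agrees with it under absolute convergence. A variant of the method converges to an optimal solution with an absolutely convergent series whenever there is one. When an optimal flow exists and vanishing bounds on the gap are available, a primal-dual method produces iterates that converge to an optimal extreme flow, even if the optimum is not unique. This covers the pure-supply problems and dynamic programs of Ryan and Smith. Without such bounds, no algorithm that reads finitely much data per output can guarantee primal convergence, even on discounted acyclic networks with four nodes per stage.

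## 1 Introduction

A firm planning production and distribution has material arriving at some times and places, orders falling due at others, and limited means of moving one to the other. These data change over time and have no natural last period. The resulting model is a minimum-cost flow problem on an infinite network. An algorithm sees only a finite part of this network at any moment. Can its decisions, and the prices that support them, nevertheless settle down to optimal ones?

Two lines of work address this question. Planning horizon methods solve longer and longer finite truncations (Bean and Smith, 1984). Their solutions converge when the optimum is unique, and tie-breaking can restore convergence under set-convergence or reachability conditions (Schochetman and Smith, 1989; Ryan et al., 1992). Simplex methods work with the infinite problem directly. They exist for capacitated networks (Sharkey and Romeijn, 2008), for uncapacitated networks without demand nodes (Ryan et al., 2018), and for classes of infinite linear programs (Ghate et al., 2010, 2021; Smith and Ryan, 2026). Their general guarantee is convergence in value. In the most recent of these papers, convergence of the iterates is still obtained by assuming a unique optimum.

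The work closest to ours is that of Ryan and Smith (2021). Their main theorem (Theorem 2; we follow the numbering of their June 2018 manuscript) says that a dual-ascent method converges pointwise to an optimal dual solution on *pure-supply* networks. This class contains discounted nonstationary deterministic dynamic programs. It is defined by ten assumptions, including acyclicity, discounting, subexponential growth and the absence of demands. The proof uses the fact that prices only rise, and constructs an optimal flow from an in-tree rooted at infinity. Neither device survives the introduction of demands, and the authors leave that case for future work. They also note that their termination test need not finish in finite time, and that their primal iterates are guaranteed to converge only in value.

In this paper we keep three of the ten assumptions: local finiteness, integrality and nonnegative costs. We allow demands and integer capacities, and require that some feasible flow has finite cost. We show that a dual-ascent method, every iteration of which is finite, produces prices $\pi^n$ converging to an optimal dual solution $\pi^*$, with
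$$\|\pi^n-\pi^*\|_\infty\le Z^*-D(\pi^n)\longrightarrow 0.$$
Here $Z^*$ is the optimal cost and $D$ is the dual objective (Theorem 1). With demands, the series $\sum_i b_i\pi_i$ in $D$ may diverge at every optimal price vector, so we extend $D$ by a limit. The extension changes nothing for pure-supply problems. For the general case, we show that an added centering step makes the iterates converge to an optimal solution with an absolutely convergent series whenever one exists (Theorem 2).

We then turn to primal convergence. If an optimal flow exists and vanishing upper bounds on $Z^*-D(\pi^n)$ are available, the inequality above yields primal iterates that are eventually constant on each arc and converge to an optimal extreme flow (Theorem 3). These conditions hold for all pure-supply problems, so no uniqueness or reachability condition is needed there. With demands, and without such bounds, no algorithm can guarantee primal convergence (Theorem 4).

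The steps of our dual-ascent method are those of the classical successive shortest path algorithm (Tomizawa, 1971; Edmonds and Karp, 1972), applied to one new node at a time. With integer data, each ascent direction has slope at least one. This fact is familiar from termination proofs for finite networks (Bertsekas, 1991), and we use it in place of monotonicity. We also need the absence of a duality gap. Results of that kind are known under various hypotheses (Romeijn et al., 1992; Nourollahi and Ghate, 2017; Luc and Volle, 2021), and we prove the version we use. Our contribution is the convergence of the iterates. We know of no earlier method with this guarantee on general infinite networks with supplies and demands.

Section 2 sets out the problem and its dual. Section 3 analyzes the dual-ascent method, and Section 4 treats primal convergence. Section 5 concludes, and the appendix contains the proof of Theorem 2.

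## 2 Infinite network flow problems with supplies and demands

Consider a directed graph with nodes $\mathcal N=\{1,2,\dots\}$ and arcs $\mathcal A$. Parallel arcs are allowed and loops are not. We write $a=(i,j)$ if arc $a$ has tail $i$ and head $j$. Arc $a$ has cost $c_a$ and capacity $u_a$. Node $i$ has supply $b_i$, with negative values representing demands.

A *pseudoflow* is a real vector $x$ with $0\le x_a\le u_a$ for all $a$. Its *cost* and its *excess* at node $i$ are
$$Z(x):=\sum_{a\in\mathcal A}c_ax_a,\qquad e_i(x):=b_i-\sum_{a\text{ leaving }i}x_a+\sum_{a\text{ entering }i}x_a .$$
A *feasible flow* is a pseudoflow with zero excess at every node. The problem is
$$Z^*:=\inf\{Z(x): x\text{ is a feasible flow}\}.\tag{1}$$
Unless stated otherwise, we assume that

(B1) every node is incident to finitely many arcs,

(B2) every $b_i$ is an integer, and every $u_a$ is a positive integer or $\infty$,

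(B3) $c_a\ge0$ for all $a$, and

(B4) some feasible flow has finite cost.

Let $\mathcal N_n:=\{1,\dots,n\}$, and let $\mathcal A_n$ be the finite set of arcs with at least one end in $\mathcal N_n$. Let $X_n$ be the set of pseudoflows with zero excess on $\mathcal N_n$. By (B1), $X_n$ is closed under pointwise limits. The feasible flows form the set $\bigcap_nX_n$.

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and set $\infty\cdot0=0$. A computation is *finite* if it uses finitely many data, arithmetic operations and comparisons.

Reversing all arcs while negating all supplies and all node prices gives an equivalent problem. Arguments "by symmetry" refer to this transformation.

### 2.1 Pure-supply problems and dynamic programs

Call a network satisfying (B1)–(B3) *staged* if it is uncapacitated and has the following two properties.

(P1) The nodes are partitioned into finite stages $0,1,2,\dots$ and numbered in stage order. Every arc leads to a later stage, and every node has an outgoing arc.

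(P2) There are constants $\bar b$, $\gamma$ and $\beta\in(0,1)$ such that $|b_i|\le\bar b$ for all $i$ and $c_a\le\gamma\beta^{s(i)}$ for all $a=(i,j)$, where $s(i)$ is the stage of $i$. Stage $t$ has at most $g(t)$ nodes, where $g$ is subexponential.

A staged network is *pure-supply* if $b\ge0$. The networks of Ryan and Smith (2021), after their preprocessing, are of this kind. Their dynamic programs are the special case in which nodes are state-time pairs, arcs are actions, and the only supply is one unit at the initial state.

In a pure-supply network, any $y\in X_n$ that vanishes outside $\mathcal A_n$ has a *forward extension* $\hat y$. For $i=n+1,n+2,\dots$ in turn, place $b_i$ plus the inflow of $i$ on the first arc leaving $i$. The result is a feasible flow. Define
$$\eta(T):=\gamma\bar b\sum_{t\ge T}\beta^t\sum_{k\le t}g(k),$$
which is finite and tends to $0$ as $T\to\infty$.

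**Lemma 1.** In a pure-supply network, every feasible flow incurs cost at most $\eta(T)$ on arcs with tails in stages $T$ and later. Moreover, (B4) holds and an optimal flow exists.

*Proof.* No arc enters the union of stages $0,\dots,t$, and every arc with tail in stage $t$ leaves it. Those arcs therefore carry at most $\bar b\sum_{k\le t}g(k)$ in total, which gives the cost bound. The forward extension of $0\in X_0$ is feasible, so (B4) holds. Feasible flows are bounded on each arc, so a minimizing sequence has a pointwise convergent subsequence. Its limit is optimal by Fatou's lemma. □

### 2.2 The dual problem

The *reduced cost* of $a=(i,j)$ under prices $\pi$ is $r_a(\pi):=c_a-\pi_i+\pi_j$. Following Ryan et al. (2018), we take prices in $c_0$, the space of sequences tending to zero. A vector $\pi\in c_0$ is *dual feasible* if $r_a(\pi)\ge0$ whenever $u_a=\infty$.

For a dual feasible $\pi$ of finite support, the dual objective is the finite sum
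$$D(\pi):=\sum_ib_i\pi_i-\sum_au_a\,r_a(\pi)^-.\tag{2}$$
For a pseudoflow $x$ and any $\pi$, put
$$\Gamma(x,\pi):=\sum_a\big[x_a\,r_a(\pi)^++(u_a-x_a)\,r_a(\pi)^-\big]\in[0,\infty].$$
We call $x$ and $\pi$ *complementary* if $\Gamma(x,\pi)=0$. This means that $x_a=0$ when $r_a(\pi)>0$ and $x_a=u_a$ when $r_a(\pi)<0$. In particular, a vector in $c_0$ that is complementary to a pseudoflow is dual feasible.

If $x\in X_n$ and $\pi$ is supported in $\mathcal N_n$, flow conservation gives
$$\sum_ib_i\pi_i=\sum_{a=(i,j)}x_a(\pi_i-\pi_j).\tag{3}$$
If $\pi$ is also dual feasible, substituting (3) in (2) yields
$$Z(x)=D(\pi)+\Gamma(x,\pi).\tag{4}$$

Call $\pi$ *summable* if $\sum_i|b_i\pi_i|<\infty$. Example 1 below shows that summable prices are not enough once there are demands. For $\pi\in c_0$ and $\varepsilon>0$, define the finitely supported vector $\pi^{[\varepsilon]}$ by
$$\pi^{[\varepsilon]}_i:=\operatorname{sign}(\pi_i)\,(|\pi_i|-\varepsilon)^+.$$
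The dual problem is to maximize
$$D(\pi):=\lim_{\varepsilon\downarrow0}D(\pi^{[\varepsilon]})\tag{5}$$
over all dual feasible $\pi$.

**Lemma 2** (Weak duality)**.** Let $\pi$ be dual feasible. Then every $\pi^{[\varepsilon]}$ is dual feasible, the limit (5) exists in $[-\infty,\infty)$, and the following hold.

(i) $D(\pi)=Z(x)-\Gamma(x,\pi)$ for every feasible flow $x$ of finite cost. Hence $D(\pi)\le Z^*$.

(ii) If a feasible flow $x$ is complementary to $\pi$, then $Z(x)=D(\pi)$.

(iii) If $\pi$ is summable, then $D(\pi)$ is given by (2).

(iv) If dual feasible vectors $\pi^n$ converge pointwise to $\pi$ and $D(\pi^n)\to Z^*$, then $D(\pi)=Z^*$.

*Proof.* For $a=(i,j)$, let $\tau_a=\pi_i-\pi_j$ and $\tau_a(\varepsilon)=\pi_i^{[\varepsilon]}-\pi_j^{[\varepsilon]}$. Then $\tau_a(\varepsilon)$ lies between $0$ and $\tau_a$. Its absolute value is the length of the part of the interval between $\pi_i$ and $\pi_j$ that lies outside $(-\varepsilon,\varepsilon)$. Thus $r_a(\pi^{[\varepsilon]})$ lies between $c_a\ge0$ and $r_a(\pi)$, and moves monotonically to $r_a(\pi)$ as $\varepsilon\downarrow0$. In particular, $\pi^{[\varepsilon]}$ is dual feasible.

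Let $x$ be feasible with finite cost, and consider $\Gamma(x,\pi^{[\varepsilon]})$ as $\varepsilon\downarrow0$. If $\tau_a\le0$, the term of arc $a$ is nondecreasing. If $\tau_a>0$, the first part of the term is at most $c_ax_a$ and the second part is nondecreasing. Monotone and dominated convergence give $\Gamma(x,\pi^{[\varepsilon]})\to\Gamma(x,\pi)$. With (4), this proves (i) and the existence of the limit.

For (ii), note that $\tau_a(\varepsilon)>c_a$ implies $\tau_a>c_a$, and hence $x_a=u_a$. By (2) and (3),
$$D(\pi^{[\varepsilon]})=\sum_ax_a\min\{\tau_a(\varepsilon),c_a\}.$$
If $x_a>0$, then $\tau_a\ge c_a$, so the minimum is nonnegative and increases to $c_a$. Monotone convergence gives (ii).

For (iii), apply dominated convergence to the first sum in (2) and monotone convergence to the second. For (iv), Fatou's lemma gives $\Gamma(x,\pi)\le\liminf_n\Gamma(x,\pi^n)$, and the claim follows from (i). □

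For uncapacitated networks and summable prices, our dual is thus exactly the dual of Ryan and Smith. The next lemma shows that nothing else arises in their setting.

**Lemma 3.** Suppose the network is uncapacitated and $\sum_ib_i^-<\infty$ or $\sum_ib_i^+<\infty$. Then every dual feasible $\pi$ with $D(\pi)>-\infty$ is summable.

*Proof.* Take a feasible $x$ of finite cost, and apply (3) to the vector with entries $|\pi_i^{[\varepsilon]}|$. Since $|\pi_i-\pi_j|\le c_a+r_a(\pi)$ for $a=(i,j)$,
$$\Big|\sum_ib_i^+|\pi_i^{[\varepsilon]}|-\sum_ib_i^-|\pi_i^{[\varepsilon]}|\Big|\le Z(x)+\Gamma(x,\pi)<\infty .$$
As $\pi$ is bounded, one of the two sums is bounded uniformly in $\varepsilon$. Hence so is the other. Let $\varepsilon\downarrow0$. □

### 2.3 Patching flows

The sets $X_n$ need not be bounded on any arc. The following lemma substitutes for compactness.

**Lemma 4** (Patching)**.** Let $x$ be a feasible flow, $y\in X_n$ and $F\subseteq\mathcal A_n$. There is $z\in X_n$ such that

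(i) $z_a$ lies between $x_a$ and $y_a$ for every $a$,

(ii) $z_a=y_a$ for $a\in F$, and

(iii) $|z_a-x_a|\le\sum_{f\in F}|y_f-x_f|$ for every $a$.

*Proof.* Merge the nodes outside $\mathcal N_n$ into one node, and keep only the arcs $\mathcal A_n$. In this finite graph, $y-x$ has zero net outflow at each node of $\mathcal N_n$, and therefore also at the merged node.

By the flow decomposition theorem (Ahuja et al., 1993, Section 3.5), $y-x$ is a sum of positive multiples of signed incidence vectors of simple cycles, each agreeing in sign with $y-x$ on the arcs it uses. Obtain $z$ by adding to $x$ only the terms whose cycles meet $F$. Properties (i) and (ii) follow from the agreement in sign. The retained multipliers total at most $\sum_{f\in F}|y_f-x_f|$, which gives (iii). □

**Lemma 5.** If $y^n\in X_n$ for all $n$, then $\liminf_nZ(y^n)\ge Z^*$.

*Proof.* Fix a feasible $x$ of finite cost and an integer $m$. For $n\ge m$, apply Lemma 4 to $x$ and $y^n$ with $F=\{a\in\mathcal A_m:y^n_a<x_a\}$, and call the result $z^n$. Then $z^n_a\le y^n_a$ on $\mathcal A_m$, and $z^n_a\le y^n_a+x_a$ elsewhere. Hence
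$$Z(z^n)\le Z(y^n)+\sum_{a\notin\mathcal A_m}c_ax_a .$$
Also $|z^n_a-x_a|\le\sum_{f\in\mathcal A_m}x_f$ for all $a$ and $n$. We may therefore pass to a subsequence along which $Z(y^n)$ tends to its lower limit and $z^n$ converges pointwise. The limit is a feasible flow, so Fatou's lemma gives
$$Z^*\le\liminf_nZ(y^n)+\sum_{a\notin\mathcal A_m}c_ax_a .$$
Let $m\to\infty$. □

## 3 A dual-ascent method for networks with supplies and demands

The *residual graph* of a pseudoflow $x$ has up to two copies of each arc $a=(i,j)$. If $x_a<u_a$, there is a forward copy from $i$ to $j$ of length $r_a(\pi)$. If $x_a>0$, there is a backward copy from $j$ to $i$ of length $-r_a(\pi)$. All lengths are nonnegative exactly when $x$ and $\pi$ are complementary. To *send a unit* along a residual path is to add $1$ to $x_a$ for each forward copy on it, and subtract $1$ for each backward copy.

Iteration $n$ of the method removes the excess at node $n$ by trading with nodes that have not yet been processed.

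---

**Dual-Ascent Method**

1. (Initialization) Set $x=x^0=0$, $\pi=\pi^0=0$ and $n=1$.
2. (Read a node) Read $b_n$ and the data of the arcs incident to $n$.
3. (Remove its excess) While $e_n(x)\ne0$, do the following in the residual graph of the arcs $\mathcal A_n$.

   (a) If $e_n(x)>0$, let $d_i\in[0,\infty]$ be the distance from $n$ to $i$. Otherwise, let $d_i$ be the distance from $i$ to $n$. Set $\theta=\min_{j>n}d_j$. Let $P$ be a simple path that attains $\theta$ and has exactly one node outside $\mathcal N_n$.

   (b) For $i\in\mathcal N_n$, set $\pi_i\leftarrow\pi_i+\operatorname{sign}(e_n(x))\,(\theta-d_i)^+$.

   (c) Send a unit along $P$.
4. (Update $n$) Record $x^n=x$ and $\pi^n=\pi$. Increase $n$ by one and return to Step 2.

---

**Proposition 1** (Feasibility and finite implementability)**.** Iteration $n$ is well defined and performs at most $\sum_{i\le n}|b_i|$ shortest path computations on $\mathcal A_n$. It ends with an integer $x^n\in X_n$ that vanishes outside $\mathcal A_n$, and a complementary $\pi^n$ supported in $\mathcal N_n$. Consequently, $\pi^n$ is dual feasible and $D(\pi^n)=Z(x^n)$.

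*Proof.* We show that the following hold throughout iteration $n$: the pseudoflow $x\in X_{n-1}$ is integer and vanishes outside $\mathcal A_n$, the vector $\pi$ is supported in $\mathcal N_n$, and the two are complementary. By induction, they hold when the iteration begins. Consider one pass of Step 3. By symmetry, assume $e_n(x)>0$.

Suppose the set $S$ of nodes reachable from $n$ were contained in $\mathcal N_n$. Then all arcs leaving $S$ would be at capacity and all arcs entering $S$ would be empty. Since $\sum_{i\in S}e_i(x)=e_n(x)>0$, the net supply of $S$ would exceed the capacity leaving it, contrary to (B4). So $\theta<\infty$. Lengths are nonnegative, so we obtain $P$ by stopping a shortest path at its first node outside $\mathcal N_n$.

Let $h_i=(\theta-d_i)^+$, which is zero for $i>n$. Step 3(b) does not affect arcs outside $\mathcal A_n$. Any other residual arc, from $i$ to $j$ with length $\ell$, acquires length $\ell-h_i+h_j$. This is nonnegative because $d_j\le d_i+\ell$, and it is zero on $P$. Step 3(c) respects the flow bounds by integrality. The only residual arcs it can create are reversals of arcs of $P$, which have length zero. It lowers $e_n$ by one and changes no other excess on $\mathcal N_n$. Thus the stated properties persist, and there are exactly $|e_n(x^{n-1})|$ passes.

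To bound this number, let $M_n=\sum_{j>n}|e_j(x^n)-b_j|$, so that $M_0=0$. Each pass changes one excess outside $\mathcal N_n$ by one. Therefore
$$M_n\le M_{n-1}-|e_n(x^{n-1})-b_n|+|e_n(x^{n-1})|\le M_{n-1}+|b_n|.$$
It follows that $|e_n(x^{n-1})|\le|b_n|+M_{n-1}\le\sum_{i\le n}|b_i|$. The equality $D(\pi^n)=Z(x^n)$ follows from (4). □

Prices can now both rise and fall. The next lemma shows that every movement is paid for by an increase in the dual objective.

**Lemma 6** (Movement is bounded by ascent)**.** For all $n\ge1$,
$$\|\pi^n-\pi^{n-1}\|_\infty\le D(\pi^n)-D(\pi^{n-1}).$$

*Proof.* During iteration $n$, complementarity gives $x_ar_a(\pi)=-u_ar_a(\pi)^-$ for every arc. Both $x$ and $\pi$ have finite support, so
$$D(\pi)=\sum_ib_i\pi_i+\sum_ax_ar_a(\pi)=Z(x)+\sum_i\pi_ie_i(x)=Z(x)+\pi_ne_n(x).$$
This holds immediately before and after Step 3(b), with the same $x$. Since $d_n=0$, that step raises $D$ by $\theta|e_n(x)|$. The excess is a nonzero integer, so the gain is at least $\theta$. No price moves by more than $\theta$. Summing over the passes proves the lemma. □

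**Theorem 1** (Uniform convergence to dual optimality)**.** Under (B1)–(B4), the values $D(\pi^n)$ are nondecreasing and converge to $Z^*$. The iterates $\pi^n$ converge uniformly to an optimal dual solution $\pi^*\in c_0$, with $D(\pi^*)=Z^*$ and
$$\|\pi^n-\pi^*\|_\infty\le\sum_{k>n}\|\pi^k-\pi^{k-1}\|_\infty\le Z^*-D(\pi^n)\qquad\text{for all }n\ge0.\tag{6}$$
A feasible flow is optimal if and only if it is complementary to $\pi^*$.

*Proof.* The values $D(\pi^n)$ are nondecreasing by Lemma 6, and at most $Z^*$ by Lemma 2(i). They equal $Z(x^n)$ by Proposition 1, so they converge to $Z^*$ by Lemma 5.

Summing Lemma 6 gives the second inequality in (6). Hence $(\pi^n)$ is a Cauchy sequence in the Banach space $c_0$. Its limit $\pi^*$ satisfies the first inequality in (6) and inherits the dual constraints. By Lemma 2(iv), $D(\pi^*)=Z^*$, so $\pi^*$ is optimal.

If $x$ is an optimal flow, Lemma 2(i) gives $\Gamma(x,\pi^*)=0$. The converse follows from Lemma 2(ii). □

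**Remark 1.** For pure-supply networks, Lemmas 1–3 show that $\pi^*$ is summable and $\sum_ib_i\pi_i^*=Z^*$. So the conclusion of Theorem 2 of Ryan and Smith (2021) holds for our method, with their objective. For a dynamic program whose initial state is node $1$, we have $D(\pi)=\pi_1$, and both inequalities in (6) are equalities. The bound therefore cannot be improved by a constant factor. ◁

The last paragraph of the proof applies to every optimal dual solution. We use this to show that the extension (5) is needed.

**Example 1** (No optimal dual solution is summable)**.** Take an uncapacitated path $v_0\to v_1\to\cdots$ with unit supply at $v_0$. Let $t_1=1$, $m_k=2^{t_k}$ and $t_{k+1}=t_k+2m_k+2$. For each $k$, give $v_{t_k}$ unit supply and add an uncapacitated directed detour from $v_{t_k}$ to $v_{t_{k+1}}$ through $2m_k+1$ new nodes. The first $m_k$ of these have supply $1$ and the rest have demand $1$. The first arc of the detour costs $1/m_k$. All other costs and supplies are zero.

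This network is staged. Each detour must receive at least one unit, so it is optimal to send exactly one unit into each. That flow is positive on the main path and on every detour arc except the last. Any optimal dual solution is therefore constant, and hence zero, on the main path. It equals $-1/m_k$ on the new nodes of detour $k$. Each detour contributes more than $2$ to $\sum_i|b_i\pi_i|$.

Integrality cannot be dropped from Theorem 1 either.

**Example 2** (Fractional supplies)**.** Let the nodes be the integers, with uncapacitated arcs $(i,i+1)$. Arc $(0,1)$ costs $1$ and the others cost nothing. For $k\ge0$, let $b_{-k}=2^{-k}$ and $b_{k+1}=-2^{-k}$. Then $Z^*=2$, and the optimal flow is positive on every arc. The indicator vectors of $\{-k,\dots,0\}$ are dual feasible, with values tending to $2$.

Lemma 2 does not use (B2), so an optimal dual solution would be complementary to the optimal flow. It would be constant on each side of $(0,1)$, hence zero, and yet satisfy $\pi_0-\pi_1=1$. So there is no optimal dual solution.

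### 3.1 Centering the prices

Outside the setting of Lemma 3, Theorem 1 does not say whether $\pi^*$ is summable. In view of Example 1, the most one can ask is a summable limit whenever a summable optimum exists. One more finite computation per iteration achieves this.

Let $\Pi_n$ be the polyhedron of vectors supported in $\mathcal N_n$ and complementary to $x^n$. By (4) and Proposition 1, these are exactly the maximizers of $D$ among dual feasible vectors supported in $\mathcal N_n$. The *centered iterate* $\rho^n$ is the unique minimizer over $\Pi_n$ of
$$\Phi(\rho):=\sum_i\big(|b_i\rho_i|+2^{-i}\rho_i^2\big).$$
Finding it is a finite convex quadratic program. The Dual-Ascent Method itself continues from $\pi^n$.

**Theorem 2** (Convergence to a summable optimum)**.** Under (B1)–(B4), the centered iterates are dual feasible, satisfy $D(\rho^n)=D(\pi^n)$, and converge uniformly to an optimal dual solution $\rho^*$. If some optimal dual solution is summable, then $\rho^*$ is summable.

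The proof is in the appendix. For uncapacitated networks satisfying (B1)–(B4), it follows that the centered iterates converge to a solution of the dual of Ryan and Smith, read with an absolutely convergent objective, whenever that problem has one.

## 4 A primal-dual method with solution convergence

By Fatou's lemma, every pointwise limit point of $(x^n)$ is an optimal flow. We now ask for a primal sequence that converges. Suppose that at iteration $n$ we can compute a number $\Delta_n$ such that
$$Z^*-D(\pi^n)\le\Delta_n\qquad\text{and}\qquad\Delta_n\to0.\tag{7}$$
By (6), we can then certify the sign of every nonzero reduced cost of $\pi^*$ after finitely many iterations.

The method below combines such certificates, in the spirit of the action elimination test of MacQueen (1967), with lexicographic tie-breaking (compare Ryan et al., 1992). It breaks ties among all solutions not yet ruled out. These sets are nested, whereas sets of finite-horizon optima need not be. The same principle underlies the standard approximation of the leftmost infinite path of a tree.

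Order the arcs $a_1,a_2,\dots$ so that each $\mathcal A_n$ is an initial segment.

---

**Primal-Dual Method**

For $n=1,2,\dots$, perform the following steps.

1. (Dual step) Run iteration $n$ of the Dual-Ascent Method, and compute $\Delta_n$.
2. (Fixing step) For $a\in\mathcal A_n$, fix $a$ at $0$ if $r_a(\pi^n)>2\Delta_n$, and fix $a$ at $u_a$ if $r_a(\pi^n)<-2\Delta_n$. Fixings are permanent and are used only in Step 3.
3. (Selection step) Let $Y_n$ consist of the members of $X_n$ that respect all fixings made so far. Output the lexicographically smallest $y^n\in Y_n$.

---

**Theorem 3** (Primal solution convergence)**.** Assume (B1)–(B4), that an optimal flow exists, and that bounds (7) are available. Then every iteration of the Primal-Dual Method is finite. There is an integer optimal flow $y^*$, an extreme point of the set of feasible flows, such that for every arc $a$ we have $y^n_a=y^*_a$ for all sufficiently large $n$.

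*Proof.* By (6) and (7), $|r_a(\pi^n)-r_a(\pi^*)|\le2\Delta_n$. So arc $a$ is fixed at $0$ in some iteration if and only if $r_a(\pi^*)>0$, and at $u_a$ if and only if $r_a(\pi^*)<0$. The sets $Y_n$ are decreasing and closed under pointwise limits. By Theorem 1, their intersection is the nonempty set $X^*$ of optimal flows.

The restriction of $Y_n$ to $\mathcal A_n$ is the feasible region of a finite flow problem with integer data. Minimizing its coordinates one after another takes finitely many minimum-cost flow computations and gives an integer vector. Extended by zero, this vector is $y^n$.

We show by induction that each coordinate is eventually constant. Let $k\ge0$, and suppose the restriction of $y^n$ to $F=\{a_1,\dots,a_k\}$ is the same for all large $n$. Fix $x\in X^*$. For large $n$, apply Lemma 4 to $x$, $y^n$ and $F$, and call the result $z^n$. Since $z^n$ lies between $x$ and $y^n$, it respects the fixings, so $z^n\in Y_n$. By Lemma 4(iii), $(z^n)$ is bounded on each arc. It therefore has a pointwise limit point $z\in X^*$, which agrees on $F$ with $y^n$ for all large $n$.

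Since $z\in Y_{n+1}\subseteq Y_n$, we have $y^n\le_{\rm lex}y^{n+1}\le_{\rm lex}z$. For large $n$ these three vectors agree on $F$, so
$$y^n_{a_{k+1}}\le y^{n+1}_{a_{k+1}}\le z_{a_{k+1}}.$$
A bounded nondecreasing sequence of integers is eventually constant. This completes the induction.

The limit $y^*$ is integer and lies in $\bigcap_nY_n=X^*$. No member of $X^*$ is lexicographically smaller than $y^*$, since it would then be smaller than $y^n$ for large $n$. If $y^*$ were the midpoint of two distinct feasible flows, both would be optimal and one would be lexicographically smaller than $y^*$. So $y^*$ is extreme. □

The iterates $y^n$ satisfy flow conservation only on $\mathcal N_n$. For pure-supply problems they extend to basic feasible flows, which strengthens the value convergence in Theorem 4 of Ryan and Smith (2021).

**Corollary 1.** In a pure-supply network, $\Delta_n=\eta(s(n+1))$ satisfies (7). The forward extensions $\hat y^n$ are feasible flows in which each node uses at most one outgoing arc. On each arc they eventually equal the optimal flow $y^*$, and $Z(\hat y^n)\to Z^*$. For a dynamic program, they are strategies whose decision in each period eventually equals that of one fixed optimal strategy.

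*Proof.* Forward extension adds flow only on arcs whose tails lie in stage $s(n+1)$ or later. By Lemma 1 and Proposition 1,
$$Z^*\le Z(\hat x^n)\le D(\pi^n)+\eta(s(n+1)).$$
Thus (7) holds. An optimal flow exists by Lemma 1, so Theorem 3 applies.

Suppose two arcs leaving one node carry positive flow in $y^n$. Since $b\ge0$, each continues along arcs of positive flow until it leaves $\mathcal N_n$. After merging the nodes outside $\mathcal N_n$, the support of $y^n$ therefore contains an undirected cycle. The network is uncapacitated, so no arc of this cycle is fixed. A small amount of flow can be shifted around it in either direction within $Y_n$. One direction gives a lexicographically smaller vector, a contradiction. The remaining nodes use at most one outgoing arc by construction.

Finally, fix $T$. For large $n$, $\hat y^n$ agrees with $y^*$ on the finitely many arcs with tails in stages before $T$. Then $Z^*\le Z(\hat y^n)\le Z^*+\eta(T)$ by Lemma 1. Let $T\to\infty$. □

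**Remark 2.** These results do not tell us when a given arc has reached its final value. They give convergence, but not a stopping rule. ◁

### 4.1 Demands can prevent primal convergence

We now show that hypothesis (7) cannot simply be removed, whatever method is used. To *inspect* a node is to learn its supply and its incident arcs, with their data. A *sequential algorithm* produces vectors $y^1,y^2,\dots$, where each entry $y^n_a$ is determined after finitely many inspections. It may randomize, and its computing power is unrestricted.

**Theorem 4** (No general primal convergence)**.** There is a family of staged networks with $b_i\in\{-1,0,1\}$, at most four nodes per stage, $\gamma=1$ and $\beta=1/2$, each having an optimal flow, with the following property. No sequential algorithm converges pointwise to an optimal flow, with probability one, on every member of the family.

*Proof.* Stage $0$ has a node $o$ with supply $1$ and a node $W_0$. Each stage $t\ge1$ has nodes $L_t,R_t,W_t,B_t$. Put $L_0=R_0=o$. Every member of the family has the arcs $(L_t,L_{t+1})$, $(R_t,R_{t+1})$ and $(W_t,W_{t+1})$ for $t\ge0$. We call $L$ and $R$ the *lanes*.

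A member is specified by a partition of $\{1,2,\dots\}$ into consecutive intervals $I_k=[p_k,q_k]$ with $q_k\ge p_k+2$. Either there are infinitely many intervals, or the last one has $q_k=\infty$. Interval $I_k$ is assigned to lane $L$ if $k$ is odd and to lane $R$ if $k$ is even. For an interval $[p,q]$ assigned to lane $\Lambda$:

- add the arcs $(W_{p-1},B_p)$ and $(B_p,\Lambda_{p+1})$, and the arcs $(B_t,B_{t+1})$ for $p\le t<q$;
- give $B_p$ supply $1$, and give the arc $(\Lambda_{p+1},\Lambda_{p+2})$ cost $2^{-(p+1)}$;
- if $q<\infty$, give $\Lambda_q$ demand $1$ and add the arc $(B_q,\Lambda_{q+1})$.

All other costs and supplies are zero. Arcs leaving $W$-nodes carry no flow in any feasible solution. They are present so that only two nodes have in-degree zero.

Let $z_L$ and $z_R=1-z_L$ be the flows from $o$ into the lanes. We claim that at the start $p$ of every interval, each lane $\Lambda$ carries $z_\Lambda$ on $(\Lambda_p,\Lambda_{p+1})$. This is true for $p=1$. Suppose it holds at the start of an interval $[p,q]$ assigned to $\Lambda$, and let $w\in[0,1]$ be the flow on $(B_p,\Lambda_{p+1})$. The costly arc of the interval carries $z_\Lambda+w$. If $q<\infty$, the demand at $\Lambda_q$ requires exactly that $z_\Lambda+w\ge1$, and then $(\Lambda_{q+1},\Lambda_{q+2})$ carries
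$$(z_\Lambda+w-1)+(1-w)=z_\Lambda .$$
The other lane is unaffected, which proves the claim.

It follows that the least cost of a finite interval is $2^{-(p+1)}$, whatever $z_L$ is, while the least cost of an infinite interval is $2^{-(p+1)}z_\Lambda$. So every member has an optimal flow. If $I_k$ is infinite, every optimal flow has $z_L=\zeta_k$, where $\zeta_k=0$ for odd $k$ and $\zeta_k=1$ for even $k$.

Suppose an algorithm succeeds on every member, and let $\xi_n$ be its $n$th output on the arc $(o,L_1)$. We choose $q_k$ and $n_k$ recursively, starting from $n_0=0$. Given $I_1,\dots,I_{k-1}$, let $H_k$ be the member in which $I_k$ is infinite. On $H_k$, $\xi_n\to\zeta_k$ almost surely. We can therefore choose $n_k>n_{k-1}$, and then a finite $q_k\ge p_k+2$, so that the following event $E_k$ has probability at least $1-2^{-k}$ on $H_k$:

> $\xi_{n_k}$ is determined by inspecting only nodes in stages before $q_k$, and $|\xi_{n_k}-\zeta_k|<1/4$.

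Let $H$ be the member defined by all the finite intervals $[p_k,q_k]$. Nodes in stages before $q_k$ have the same data in $H$ as in $H_k$. So $E_k$ also has probability at least $1-2^{-k}$ on $H$. By the Borel–Cantelli lemma, almost surely all but finitely many $E_k$ occur. Then $(\xi_n)$ diverges on $H$, a contradiction. □

These networks satisfy every assumption of Ryan and Smith (2021) except $b\ge0$. By Theorem 1, the prices of the Dual-Ascent Method converge uniformly on all of them.

## 5 Conclusion

Convergence of dual ascent does not require the pure-supply structure. On any locally finite network with integer supplies and capacities, nonnegative costs and a feasible flow of finite cost, the total movement of the prices is at most the optimal cost. The primal side is different. Solution convergence can be achieved for all pure-supply problems, but cannot be guaranteed once unit demands are admitted.

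Two questions remain. First, the bound (6) is proved for $\pi^n$ only, and we do not know a comparable bound for the centered iterates. Second, Example 2 shows that fractional supplies can destroy dual attainment in $c_0$. It would be useful to identify classes of fractional problems, such as those arising from stochastic dynamic programs, in which the movement of prices is still controlled by the ascent.

## A Proof of Theorem 2

Dual feasibility and $D(\rho^n)=D(\pi^n)$ hold because $\rho^n\in\Pi_n$. The rest needs two lemmas. The first is a form of the translation submodularity used in discrete convex analysis (Murota, 2003).

**Lemma 7.** Let $\rho$ and $\sigma$ be dual feasible, let $t\ge0$, and set $h_i=(\rho_i-\sigma_i-t)^+$. Then $\rho-h$ and $\sigma+h$ are dual feasible, and
$$D(\rho-h)+D(\sigma+h)\ge D(\rho)+D(\sigma),\qquad \Phi(\rho-h)+\Phi(\sigma+h)\le\Phi(\rho)+\Phi(\sigma).$$

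*Proof.* Clearly $h\in c_0$. The map $v\mapsto(v-t)^+$ is nondecreasing and 1-Lipschitz. So for each $a=(i,j)$ there is $\lambda\in[0,1]$ with $h_i-h_j=\lambda\,(r_a(\sigma)-r_a(\rho))$. Hence
$$r_a(\rho-h)=(1-\lambda)r_a(\rho)+\lambda r_a(\sigma),\qquad r_a(\sigma+h)=\lambda r_a(\rho)+(1-\lambda)r_a(\sigma).$$
This gives dual feasibility. Each term of $\Gamma(x,\cdot)$ is a convex function of one reduced cost, so Lemma 2(i) gives the first inequality. Similarly, $h_i=\mu_i(\rho_i-\sigma_i)$ for some $\mu_i\in[0,1]$, and convexity of each term of $\Phi$ gives the second. □

**Lemma 8.** $\sup_n|\rho^n_j|\to0$ as $j\to\infty$.

*Proof.* Fix $\varepsilon>0$. Since $(\pi^n)$ converges in $c_0$, there is $m$ such that $|\pi^n_i|\le\varepsilon$ for all $n$ and all $i>m$. Suppose $j>m$ and $\rho^n_j>2\varepsilon$. We show that $j$ is bounded independently of $n$. The case $\rho_j^n<-2\varepsilon$ then follows by symmetry.

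Call an arc in the residual graph of $x^n$ *tight* if it has length zero under $\rho^n$. Let $C$ be the set of nodes from which $j$ can be reached along tight arcs. Put $\omega=\rho^n-\pi^n$. A tight arc from $i$ to $i'$ has length $\omega_i-\omega_{i'}$ under $\pi^n$, and this is nonnegative. So $\omega_i\ge\omega_j>\varepsilon$ for all $i\in C$. In particular, $C\subseteq\mathcal N_n$.

The finitely many residual arcs entering $C$ have positive length under $\rho^n$. Lowering $\rho^n$ by a small constant on $C$ therefore keeps it in $\Pi_n$. If $\rho^n$ were positive throughout $C$, this would decrease $\Phi$. Hence some $k\in C$ has $\rho^n_k\le0$. Then $\pi^n_k<-\varepsilon$, so $k\le m$.

Consider the problem in which $b_k$ is increased by one. Let $v_l(k)\in[0,\infty]$ be the infimum cost of a pseudoflow with zero excess on $\mathcal N_l$ in that problem. It is nondecreasing in $l$. Call its limit $v_\infty(k)$.

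Starting from $x^n$, send a unit along a simple tight path from $k$ to $j$. This is possible by integrality, and it changes the cost by $\rho^n_k-\rho^n_j$. The result has zero excess on $\mathcal N_{j-1}$ in the modified problem, so
$$v_{j-1}(k)\le Z(x^n)+\rho^n_k-\rho^n_j .$$
On the other hand, identity (4) for the modified supplies gives
$$v_n(k)\ge D(\rho^n)+\rho^n_k=Z(x^n)+\rho^n_k .$$
Since $Z(x^n)\le Z^*$, $\rho^n_k\le0$ and $\rho^n_j>2\varepsilon$, we obtain
$$v_{j-1}(k)\le Z^*\qquad\text{and}\qquad v_{j-1}(k)+2\varepsilon\le v_\infty(k).$$
If $v_\infty(k)=\infty$, the first inequality fails for all large $j$. If $v_\infty(k)<\infty$, the second does. Neither involves $n$, and there are only $m$ choices of $k$. This bounds $j$. □

*Proof of Theorem 2.* We first prove convergence. Let $l<n$ and $t=\max_{j>l}|\rho^n_j|$. The vector $h=(\rho^n-\rho^l-t)^+$ is supported in $\mathcal N_l$. Since $\rho^n$ and $\rho^l$ maximize $D$ among dual feasible vectors supported in $\mathcal N_n$ and $\mathcal N_l$ respectively, the first inequality of Lemma 7 forces $\rho^n-h\in\Pi_n$ and $\rho^l+h\in\Pi_l$. The second inequality and the uniqueness of the minimizers of $\Phi$ then force $h=0$. Together with the symmetric argument, this gives
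$$\|\rho^n-\rho^l\|_\infty\le\max_{j>l}|\rho^n_j|.$$
By Lemma 8, $(\rho^n)$ is Cauchy in $c_0$. Its limit $\rho^*$ is dual feasible, and is optimal by Theorem 1 and Lemma 2(iv).

Now let $\sigma$ be a summable optimal dual solution. Put $M=\sup_n\|\rho^n\|_\infty<\infty$ and $t_n=\sup_{j>n}|\sigma_j|$, so that $t_n\to0$. The vector $h=(\rho^n-\sigma-t_n)^+$ is supported in $\mathcal N_n$. Since $D(\sigma+h)\le Z^*=D(\sigma)$, Lemma 7 gives $D(\rho^n-h)\ge D(\rho^n)$. Thus $\rho^n-h\in\Pi_n$.

As $\Pi_n$ is convex, the one-sided derivative of $\Phi$ at $\rho^n$ in direction $-h$ is nonnegative. That is,
$$\sum_{i:\rho^n_i>0}\big(|b_i|+2^{1-i}\rho^n_i\big)h_i\le\sum_{i:\rho^n_i\le0}\big(|b_i|+2^{1-i}|\rho^n_i|\big)h_i .$$
When $\rho^n_i\le0$, we have $h_i\le|\sigma_i|$. Also, $(\rho^n_i-|\sigma_i|-t_n)^+$ is at most $h_i$ and vanishes unless $\rho^n_i>0$. Therefore
$$\sum_i|b_i|\,(\rho^n_i-|\sigma_i|-t_n)^+\le K:=\sum_i\big(|b_i|+2^{1-i}M\big)|\sigma_i|<\infty .$$
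Fatou's lemma gives $\sum_i|b_i|(\rho^*_i-|\sigma_i|)^+\le K$, and hence $\sum_i|b_i|(\rho^*_i)^+\le2K$. By symmetry, the same bound holds for the negative parts. So $\rho^*$ is summable. □
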